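\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Subgradient Methods for Quasi-convex Optimization\\ without Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}\quad
The subgradient method for quasi-convex optimization moves along unit normals of sublevel sets, but its complexity bounds concern the best iterate, which is recognized by comparing function values. We prove that the normals alone suffice, at the optimal rate. Given a ball of radius $R$ containing a minimum, a deterministic method computes $K$ unit quasi-subgradients and returns one point $\hat x$ with $f(\hat x)-f^*\le L(180R/\sqrt K)^p$. This holds in every dimension, for every continuous quasi-convex $f$ that satisfies a H\"older condition of order $p$ with modulus $L$ at its minima only. The method knows neither $p$ nor $L$ and tolerates errors of order $K^{-1/2}$ in the normals. The bound is optimal up to the numerical constant, even for methods that see function values. The result comes from a framework that also covers constraints, general norms and weak sharp minima of H\"olderian order. In contrast, no deterministic output rule applied to the standard subgradient method has a vanishing worst-case error, whatever the stepsize sequence.

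\section{Introduction}
Quasi-convexity is a property of sublevel sets, so it is the natural form of convexity for objectives that have only an ordinal meaning. Such objectives are common in economics, where the observable data are often normal vectors and not values. A marginal rate of substitution is a normal to an indifference surface. Likewise, the bundle demanded at given prices is a normal to a sublevel set of the indirect utility function, which is quasi-convex. In neither case is the utility itself observed.

The subgradient method fits this type of information well. Its normalized version goes back to Shor \cite{Shor}, and it was developed for quasi-convex problems by Kiwiel \cite{Kiwiel}, Konnov \cite{Konnov} and others; see also \cite{Hazan,HuYangSim} and \cite[Section 3.2]{Nesterov}. The problem is
\begin{equation}\label{P}
\begin{array}{ll}\min& f(x)\\ \text{s.t.}& x\in X,\end{array}
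\end{equation}
where $f:\R^n\to\R$ is continuous and quasi-convex and $X$ is closed and convex. We write $f^*$ for the minimum value and $X^*$ for the set of minima. Let $\partial^*f$ be the quasi-subdifferential, $\mathbf S$ the unit sphere and $\mathbb P_X$ the Euclidean projection.

\begin{algorithm}\label{SGM}
{\rm Fix a point $u_1$ and positive stepsizes $\{v_k\}$. For $k=1,2,\dots$, obtain $g_k\in\partial^*f(u_k)\cap\mathbf S$ and put $u_{k+1}:=\mathbb P_X(u_k-v_kg_k)$.}
\end{algorithm}

Hu, Li and Yu \cite{HLY} gave a unified analysis of this method and its variants. Their regularity assumption is the H\"older condition $f(x)-f^*\le L\,\dist^p(x,X^*)$, which imposes no modulus of continuity away from the minima. If $\dist(u_1,X^*)\le R$, a suitable constant stepsize gives
\begin{equation}\label{best}
\min_{1\le k\le K}f(u_k)-f^*\le L\left(\frac{R}{\sqrt K}\right)^p;
\end{equation}
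see \cite[Theorem 4.2]{HLY}. The iteration uses no function values, but \eqref{best} does not say which iterate is the good one. The last iterate and the averages may lie just beyond a steep wall of $f$, and a random iterate is good only with some probability. This leads to a basic question. \emph{Can an approximate solution be produced from the normals alone, with a number of steps independent of the dimension, and at what cost?}

The main contribution of this paper is to show that it can, at the cost of a constant factor. For unconstrained problems, and for problems on a ball, we construct a deterministic method that uses $K$ unit quasi-subgradients and nothing else, and returns a point $\hat x$ with
\[
f(\hat x)-f^*\le L\left(\frac{180R}{\sqrt K}\right)^p .
\]
This matches the lower bound for methods that also see function values (Theorem \ref{thm-sgm}). More generally, Theorem \ref{thm-main} converts any method with small regret and short steps, in any norm, into one that returns a good point. For a general constraint set, the overhead is the logarithm of its aspect ratio. Under weak sharp minima of H\"olderian order we obtain linear and faster sublinear rates (Theorem \ref{thm-wsm}). Two negative results complement these. Algorithm \ref{SGM} cannot be repaired by any choice of stepsizes and deterministic output rule (Theorem \ref{thm-fail}). With the $\epsilon$-quasi-subgradients of \cite{HLY,HuYangSim}, the task is impossible even on the line (Theorem \ref{thm-inexact}).

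Several lines of work are close to ours. Last-iterate bounds for subgradient-type methods \cite{Jain,NesterovShikhman,ShamirZhang,Zamani} avoid the selection of a best iterate, but they concern convex functions and use the lengths of the subgradients. The recent last-iterate analysis of normalized gradient descent by Takezawa and Gorbunov \cite{Takezawa} assumes H\"older smoothness at all points. The function-free methods of Gasnikov et al.\ \cite{Gasnikov} and Scheinberg and Xiong \cite{Scheinberg} estimate normals from a comparison oracle, which can also rank the iterates. The low-regret cutting-plane methods of \cite{Gollapudi} use only normals, but their bounds grow with the dimension. To our knowledge, no dimension-free deterministic bound of any order was known for the question above.

We use some familiar ideas. Deducing $f(z)\ge f(x)$ from the position of $z$ relative to a normal at $x$, and chaining such deductions, is the principle of revealed preference \cite{Afriat,Houthakker}. Queries on the segment between an incumbent and an auxiliary iterate appear in \cite{Hinder,NesterovShikhman}, and null and serious steps come from bundle methods \cite{Wolfe}. The new ingredients are a three-point test, which replaces the comparison of the two sides of a kink, and a control of scales, which identifies a good point when the incumbent stalls.

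The paper is organized as follows. Section 2 collects notations and elementary facts. Section 3 presents the framework and proves the main theorem. Section 4 applies it to specific methods and proves the negative results.

\section{Notations and preliminary results}
Let $\|\cdot\|$ be any norm on $\R^n$, $\|\cdot\|_*$ its dual norm, $\B(x,r)$ the closed ball of $\|\cdot\|$, and $\mathbf S$ the unit sphere of $\|\cdot\|_*$. A function is quasi-convex if its sublevel sets are convex.

\begin{definition}
For $\epsilon\ge0$, the $\epsilon$-quasi-subdifferential of $f$ at $x$ is
\[
\partial^*_\epsilon f(x):=\{g:\ \ip g{y-x}\le0\ \text{ whenever } f(y)<f(x)-\epsilon\}.
\]
The quasi-subdifferential is $\partial^*f(x):=\partial_0^*f(x)$.
\end{definition}

By the separation theorem, $\partial^*f(x)$ always contains a unit vector. At a global minimum it contains all of them, and we do not assume that a minimum is recognized when it is hit.

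\begin{definition}
Let $p,q,L,\eta>0$. The function $f$ satisfies the H\"older condition of order $p$ with modulus $L$ if $f(x)-f^*\le L\,\dist^p(x,X^*)$ for all $x\in\R^n$. The set $X^*$ is a set of weak sharp minima of order $q$ with modulus $\eta$ if $f(x)-f^*\ge\eta\,\dist^q(x,X^*)$ for all $x\in X$.
\end{definition}

We allow $p>1$. For example, unconstrained problems with a Lipschitz gradient satisfy the H\"older condition with $p=2$.

Until the end of Section 3, we suppose that
\begin{equation}\label{round}
\B(\bar x,\rho)\subseteq X\subseteq\B(\bar x,R)\quad\text{with }\rho>0.
\end{equation}
We fix $r\in(0,R]$ and look for a point of $X$ whose value is at most
\[
f_r:=\max\{f(z):\ \dist(z,X^*)\le r\}.
\]
The H\"older condition gives $f_r\le f^*+Lr^p$, and it is not used in any other way. Put
\begin{equation}\label{param}
\gamma:=\frac{\rho}{100R}\le\frac1{100},\qquad \theta:=\gamma r,\qquad \zeta:=\frac{\theta}{20R}\le\frac1{2000}.
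\end{equation}
A \emph{query} at $x\in X$ returns a vector $g(x)\in\mathbf S$ such that
\begin{equation}\label{oracle}
\|g(x)-g^\circ\|_*\le\zeta\quad\text{for some } g^\circ\in\partial^*f(x)\cap\mathbf S .
\end{equation}
Exact unit quasi-subgradients are a special case. If a point is queried twice, the two queries are treated separately. For a queried point $x$, let $e(x)$ be a vector with $\|e(x)\|=1=\ip{g(x)}{e(x)}$, so that $e(x)=g(x)$ in the Euclidean case. Define the cone
\[
C(x):=\{z\in\R^n:\ \ip{g(x)}{z-x}\ge\zeta\|z-x\|\}.
\]
Assertions (i) and (ii) below are noisy versions of standard facts; cf.\ \cite{Konnov} and \cite[Lemma 4.1]{HLY}.

\begin{lemma}\label{lem-basic}
Let $x\in X$ be a queried point and let $x^*\in X^*$.
\begin{enumerate}[{\rm(i)}]
\item $f(z)\ge f(x)$ for each $z\in C(x)$.
\item If $x\notin X^*$, then $\ip{g(x)}{x-x^*}\ge-\theta/10$. If $f(x)>f_r$, then $\ip{g(x)}{x-x^*}\ge r-\theta/10$.
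\item If $x=(1-s)y+sc$ with $s\in[0,1]$ and $c\in X$, and if $\ip{g(x)}{x-c}>\theta/10$, then $f(x)\le f(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g^\circ$ be as in \eqref{oracle}. The set $\{z:f(z)<f(x)\}$ is open, so $\ip{g^\circ}{z-x}<0$ on it. Since $\ip{g^\circ}{z-x}\ge0$ on $C(x)$, (i) follows. In the two cases of (ii), this open set contains $x^*$ and $\B(x^*,r)$, respectively. Hence $\ip{g^\circ}{x-x^*}$ is at least $0$ and $r$, respectively, and (ii) follows from $\zeta\|x-x^*\|\le2R\zeta=\theta/10$. In (iii) we have $x\neq c$, so $s<1$ and $y-x=\frac{s}{1-s}(x-c)$. As $\zeta\|x-c\|\le\theta/10$, we get $y\in C(x)$, and (i) applies.
\end{proof}

\section{A unified framework without function values}
By a \emph{base method} of length $N$ we mean a rule that produces $u_1,\dots,u_{N+1}\in X$, where $u_{k+1}$ is computed after a vector $h_k\in\mathbf S$ has been supplied. We assume that the following conditions hold for every choice of $h_1,\dots,h_N$.
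\begin{enumerate}
\item[(H1)] $\sum_{k=1}^N\ip{h_k}{u_k-u}\le Nr/20$ for each $u\in X$.
\item[(H2)] $\|u_{k+1}-u_k\|\le r/20$ for each $k\le N$.
\end{enumerate}
Condition (H1) is the summed form of the basic inequality of a subgradient iteration, and (H2) bounds the length of a step. We move the iterates slightly into the interior of $X$ by setting
\[
c_k:=(1-\tau)u_k+\tau\bar x,\qquad \tau:=\frac r{50R}.
\]
Since $\tau\rho=2\theta$, we have
\begin{equation}\label{centers}
\B(c_k,2\theta)\subseteq X,\qquad \|c_k-u_k\|\le\frac r{50},\qquad\|c_{k+1}-c_k\|\le\frac r{20}.
\end{equation}

The algorithm keeps an incumbent $x_k$, whose value never increases, and a scale $t_k$. It tries to move the incumbent towards $c_k$, and it supplies the base method with a normal found during this attempt.

\begin{algorithm}\label{ALG}
{\rm
Query $c_1$, and put $x_1:=c_1+\theta e(c_1)$ and $t_1:=\gamma^5$. For $k=1,\dots,N$, write
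\[
d_k:=c_k-x_k,\qquad z(s):=x_k+sd_k,\qquad D(y):=\ip{g(y)}{y-c_k},
\]
call a queried point $y$ \emph{steep} if $D(y)>\theta$, and perform Steps 1--4.

\smallskip\noindent{\bf Step 1} (null step). Query $z(t_k)$ and $z(2t_k)$. If one of them is not steep, denote it by $z_k$, put
\[
x_{k+1}:=x_k,\qquad h_k:=g(z_k),\qquad t_{k+1}:=\gamma^5t_k,
\]
and go to Step 4.

\smallskip\noindent{\bf Step 2} (line search). Start with $T:=2t_k$, and double $T$ as long as $2T<1$ and $z(2T)$ is steep. The interval $[T,\min\{2T,1\}]$ then has a steep left end and a non-steep right end, because $z(1)=c_k$ cannot be steep. Bisect it, keeping this property, until it first becomes an interval $[\alpha,\alpha+\ell]$ with
\begin{equation}\label{stop}
\ell\le\frac\gamma{10}\min\left\{T,\frac\theta{\|d_k\|}\right\}.
\end{equation}
Put $a:=z(\alpha)$ and $b:=z(\alpha+\ell)$.

\smallskip\noindent{\bf Step 3} (serious step). Query, in this order,
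\[
a':=z(\alpha-\ell),\qquad b':=(1-\ell)b+\ell\bigl(c_k+2\theta e(b)\bigr),\qquad w:=z(\alpha-7\ell)+\frac{3\ell r}{1-\alpha}\,e(b').
\]
Put $t_{k+1}:=\gamma^5\ell$, and use the first applicable line of
\[
(x_{k+1},h_k):=\left\{\begin{array}{lll}
(a',g(a'))&\text{if } D(a')\le 3r/4,&\text{(a)}\\
(a',g(b'))&\text{if } D(b')\le -r/4,&\text{(b)}\\
(a',g(w))&\text{if } D(w)\le 3r/4,&\text{(c)}\\
(b',g(b'))&\text{if } D(b')\le 3r/4,&\text{(d)}\\
(b',g(b))&\text{otherwise.}&\text{(e)}
\end{array}\right.
\]

\smallskip\noindent{\bf Step 4.} Supply $h_k$ to the base method.

\smallskip\noindent{\bf Output.} If there is a queried point $y$ such that $C(y)$ contains $x_{N+1}$ and contains $z_k$ for at least $N/3$ null steps $k$, return such a point as $\hat x$. Otherwise return $\hat x:=x_{N+1}$.
}
\end{algorithm}

\begin{theorem}\label{thm-main}
Let $f$ be continuous and quasi-convex, let \eqref{round} hold, and let the base method satisfy {\rm(H1)} and {\rm(H2)}. For all answers obeying \eqref{oracle}, Algorithm \ref{ALG} has the following properties.
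\begin{enumerate}[{\rm(i)}]
\item It makes at most $12N\log_2(100R/\rho)$ queries, all of them in $X$.
\item Its output satisfies $\hat x\in X$ and $f(\hat x)\le f_r$.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections. We fix $x^*\in X^*$ throughout.

\subsection{Serious steps}
The points $a$ and $b$ may lie on opposite sides of a kink, where their values cannot be compared. Step 3 avoids the comparison. When $w$ is used, it is no better than both $a'$ and $b'$, and each possible answer at $w$ makes one of them a suitable incumbent.

\begin{lemma}\label{lem-serious}
Suppose that $x_k\in X$ and that iteration $k$ is a serious step.
\begin{enumerate}[{\rm(i)}]
\item $x_{k+1}=(1-s_k)x_k+s_kc_k'$ for some $c_k'\in\B(c_k,\theta)$ and some $s_k$ with $T/2\le s_k\le\min\{1,2T+\ell\}$.
\item All points queried in this iteration lie in $X$, and $f(x_{k+1})\le f(z(T/2))\le f(x_k)$.
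\item If $f(x_{k+1})>f_r$, then $\ip{h_k}{c_k-x^*}\ge r/4-\theta/10$.
\item With $\ell_k:=\ell$, there is a queried point $y_k$ such that
\begin{equation}\label{cover}
(1-s)x_{k+1}+sc_k+\xi\in C(y_k)\quad\text{whenever } 0\le s\le\frac{\ell_k}{10},\ \ \|\xi\|\le\frac{\theta\ell_k}{10}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $c:=c_k$, $d:=d_k$ and $a_0:=z(T/2)$. The points $a_0$ and $a$ have been queried and are steep. In particular, $(1-\alpha)\|d\|=\|a-c\|>\theta$. Since $T\le\alpha$, \eqref{stop} gives
\begin{equation}\label{ell}
\ell\le\frac\gamma{10}\min\{\alpha,1-\alpha\}\le\frac\gamma5\,\alpha(1-\alpha).
\end{equation}
Thus $\alpha+\ell<1$, so $b$ has been queried, and $D(b)\le\theta$. Moreover,
\begin{equation}\label{bprime}
b'=z(\beta)+2\theta\ell\,e(b)\quad\text{for some }\beta\in[\alpha+\ell,\alpha+2\ell].
\end{equation}

(i) If $x_{k+1}=a'$, take $s_k:=\alpha-\ell$ and $c_k':=c$. If $x_{k+1}=b'$, take $s_k:=\beta$ and $c_k':=c+(2\ell/\beta)\theta e(b)$. The bounds follow from \eqref{ell} and $T\le\alpha\le2T-\ell$.

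(ii) By \eqref{ell}, $z(\alpha-7\ell)=(1-s)a_0+sc$ with $1\ge s\ge\alpha-7\ell-T/2\ge0.49\alpha$. Hence
\begin{equation}\label{wcone}
w=(1-s)a_0+sc'',\qquad\|c''-c\|=\frac{3\ell r}{(1-\alpha)s}\le\frac{3\gamma r}{5\cdot0.49}\le2\theta .
\end{equation}
By \eqref{centers}, $w$ and $b'$ lie in $X$. The other queries lie on the segment $[x_k,c]$.

Lemma \ref{lem-basic}(iii) gives $f(a)\le f(a_0)\le f(x_k)$. Since $a'\in[a_0,a]$, quasi-convexity gives $f(a')\le f(a_0)$. This proves (ii) in cases (a)--(c).

Next we show that
\begin{equation}\label{wabove}
f(a')\le f(w)\quad\text{and}\quad f(b')\le f(w)\qquad\text{in cases (c)--(e).}
\end{equation}
In these cases $D(a')>3r/4$ and $D(b')>-r/4$. Therefore $(1-\alpha+\ell)\ip{g(a')}{-d}>3r/4$ and, by \eqref{bprime}, $(1-\beta)\ip{g(b')}d<r/4+2\theta\ell$. Using \eqref{ell}, we obtain
\[
\ip{g(a')}{-d}\ge\frac{0.74\,r}{1-\alpha},\qquad\ip{g(b')}{d}\le\frac{0.26\,r}{1-\alpha}.
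\]
Put $\kappa:=\ell r/(1-\alpha)$, so that $\theta\ell\le\kappa/100$. For some $\lambda\in[8\ell,9\ell]$,
\[
w-a'=-6\ell d+3\kappa e(b'),\qquad w-b'=-\lambda d-2\theta\ell e(b)+3\kappa e(b').
\]
It follows that
\[
\ip{g(a')}{w-a'}\ge(4.44-3)\kappa>\frac\kappa2,\qquad\ip{g(b')}{w-b'}\ge(-2.34-0.02+3)\kappa>\frac\kappa2 .
\]
Both differences have norm at most $18\ell R+4\kappa$, and $\zeta(18\ell R+4\kappa)\le0.9\theta\ell+\kappa/500<\kappa/2$. Hence $w\in C(a')\cap C(b')$, which proves \eqref{wabove}.

In cases (d) and (e) we also have $D(w)>3r/4$, so $\ip{g(w)}{w-c''}>3r/4-2\theta>\theta/10$. By \eqref{wcone} and Lemma \ref{lem-basic}(iii), $f(w)\le f(a_0)$. Together with \eqref{wabove}, this gives $f(b')\le f(a_0)$ and completes the proof of (ii).

(iii) In every case except (b), $h_k=g(y)$ for a point $y$ with $D(y)\le3r/4$ and $f(y)\ge f(x_{k+1})$. This is clear in (a) and (d), and it follows from \eqref{wabove} in (c). In (e) we have $D(b)\le\theta$ and $D(b')>3r/4$, so Lemma \ref{lem-basic}(iii), applied to the definition of $b'$, gives $f(b')\le f(b)$. Now $f(y)>f_r$, and Lemma \ref{lem-basic}(ii) yields
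\[
\ip{h_k}{c-x^*}=\ip{g(y)}{y-x^*}-D(y)\ge\frac r4-\frac\theta{10}.
\]
In case (b), $\|b'-a'\|\le3\ell\|d\|+2\theta\ell\le r$ and $f(a')>f_r$, so $b'\notin X^*$. The same estimate then holds with $y=b'$, by the first part of Lemma \ref{lem-basic}(ii) and $D(b')\le-r/4$.

(iv) Denote the point in \eqref{cover} by $z$. If $x_{k+1}=a'$, take $y_k:=a$. Then $z=z(s')+\xi$ with $\alpha-\ell\le s'\le\alpha-0.9\ell$. Since $\ip{g(a)}{-d}>\theta$, we get $\ip{g(a)}{z-a}\ge0.8\theta\ell$. If $x_{k+1}=b'$, take $y_k:=b$. Since $\ip{g(b)}{b'-b}=\ell(2\theta-D(b))\ge\theta\ell$, we get
\[
\ip{g(b)}{z-b}\ge(1-s)\theta\ell-s\theta-\|\xi\|\ge0.7\theta\ell .
\]
In both cases $\|z-y_k\|\le3R\ell$, and so $\zeta\|z-y_k\|\le0.15\theta\ell$. Thus $z\in C(y_k)$.
\end{proof}

By induction, all incumbents and all queries lie in $X$, and $\{f(x_k)\}$ is nonincreasing. For a null step we put $s_k:=0$ and $c_k':=c_k$. We also put $y_0:=c_0:=c_1$ and $\ell_0:=1$. Then $t_1=\gamma^5\ell_0$, and \eqref{cover} holds for $k=0$. Indeed, the vector $(1-s)\theta e(c_1)+\xi$ has inner product at least $0.8\theta$ with $g(c_1)$ and norm at most $1.1\theta$.

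\subsection{Iteration complexity}
A single line search may be long, but the average length is bounded. By Lemma \ref{lem-serious}(i) and \eqref{centers},
\begin{equation}\label{drift}
\|d_1\|=\theta,\qquad\|d_{k+1}\|\le(1-s_k)\|d_k\|+\theta+\frac r{20}\le(1-s_k)\|d_k\|+0.06r .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-main}{\rm(i)}]
For a serious step $k$, let $T_k$ be the final value of $T$ and put $\lambda_k:=\log_2(T_k/\ell_k)$. For a null step put $T_k:=\lambda_k:=0$. Since $T_k\le2s_k$, summing \eqref{drift} gives
\[
\sum_{k=1}^NT_k\|d_k\|\le2(\theta+0.06Nr)\le\frac{Nr}2 .
\]
The bisection starts with an interval of length $\min\{T_k,1-T_k\}$. This length violates \eqref{stop}, because $z(T_k)$ is steep and hence $1-T_k>\theta/\|d_k\|$. Therefore $\ell_k$ exceeds half of the right-hand side of \eqref{stop}, and
\[
\lambda_k\le\log_2\left(\frac{20}{\gamma^2}\max\left\{1,\frac{T_k\|d_k\|}r\right\}\right)\le\log_2\frac{20}{\gamma^2}+\frac{T_k\|d_k\|}r .
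\]
Put $\Lambda:=\log_2(1/\gamma)>6$. A serious step makes at most
\[
5+\log_2\frac{T_k}{t_k}+\lambda_k=5+2\lambda_k+5\Lambda+\log_2\frac{t_{k+1}}{t_k}
\]
queries. For a null step the right-hand side equals $5$, so it is again an upper bound. We sum over $k$ and use $t_{N+1}\le\gamma^5=t_1$. Including the initial query, the total is at most
\[
1+N(6+2\log_220+9\Lambda)\le N(16+9\Lambda)\le12N\Lambda .\qedhere
\]
\end{proof}

\subsection{Convergence theorem}
The output rule and Lemma \ref{lem-basic}(i) ensure that $f(\hat x)\le f(x_{N+1})$. To prove Theorem \ref{thm-main}(ii), we may therefore assume in this subsection that
\begin{equation}\label{bad}
f(x_k)>f_r\quad\text{for each } k\le N+1 .
\end{equation}
Call iteration $k$ \emph{favourable} if it is a null step with $f(z_k)\le f_r$. Let $U$ be the number of the other iterations. The algorithm does not know which iterations are favourable.

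\begin{lemma}\label{lem-count}
Under \eqref{bad}, $U<N/3$.
\end{lemma}
\begin{proof}
First, $t_k\|d_k\|\le\theta$ for each $k$. This is true for $k=1$. If it holds for $k$, then by \eqref{stop} we have $t_{k+1}=\gamma^5t$ with $t\le1$ and $t\|d_k\|\le\theta$, for both types of step. Hence \eqref{drift} gives $t_{k+1}\|d_{k+1}\|\le\gamma^5(\theta+0.06r)\le\theta$.

In a null step we thus have $\|z_k-x_k\|\le2\theta\le r$, so $z_k\notin X^*$ by \eqref{bad}. Since $D(z_k)\le\theta$, Lemma \ref{lem-basic}(ii) shows that $\ip{h_k}{c_k-x^*}\ge-1.1\theta$. If the null step is not favourable, it gives $\ip{h_k}{c_k-x^*}\ge r-1.1\theta$. Serious steps are covered by Lemma \ref{lem-serious}(iii). Summing, and using (H1) and \eqref{centers}, we obtain
\[
\frac{Ur}4-1.1\theta N\le\sum_{k=1}^N\ip{h_k}{c_k-x^*}\le\frac{Nr}{20}+\frac{Nr}{50}.
\]
As $\theta\le r/100$, this gives $U\le0.324N$.
\end{proof}

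We now measure how far the incumbent is from the target sublevel set, counting displacements along $d_k$ and other displacements in different units:
\[
\Phi_k:=\min\left\{1,\ \min\left\{|s|+\frac{\|\xi\|}\theta:\ s\in\R,\ \xi\in\R^n,\ f(x_k+sd_k+\xi)\le f_r\right\}\right\}.
\]
The inner minimum is attained because $f$ is continuous. Put $W_k:=\max\{\Phi_k,\gamma^{-5}t_k\}$.

\begin{lemma}\label{lem-scale}
Under \eqref{bad}, the following hold for each $k\le N$.
\begin{enumerate}[{\rm(i)}]
\item $s_k\le6\Phi_k$.
\item $W_{k+1}\le W_k/\gamma$.
\item If iteration $k$ is favourable, then $W_{k+1}\le2t_k/\gamma\le\gamma^3W_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $\Phi_k<1$, let $y=x_k+s^\circ d_k+\xi^\circ$ satisfy $f(y)\le f_r$ and $|s^\circ|+\|\xi^\circ\|/\theta=\Phi_k$.

(i) We may assume that the step is serious. Suppose that $\Phi_k<0.4T$. The point $a_0=z(T/2)$ is steep, so $\ip{g(a_0)}{-d_k}>\theta$. Also $\zeta\|d_k\|\le\theta/10$ and $y-a_0=-(T/2-s^\circ)d_k+\xi^\circ$ with $s^\circ<T/2$. Hence
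\begin{align*}
\ip{g(a_0)}{y-a_0}-\zeta\|y-a_0\|&\ge0.9\theta\left(\frac T2-s^\circ\right)-(1+\zeta)\|\xi^\circ\|\\
&\ge\theta\bigl(0.45T-(1+\zeta)\Phi_k\bigr)>0 .
\end{align*}
Thus $y\in C(a_0)$, and Lemma \ref{lem-serious}(ii) gives $f(x_{k+1})\le f(a_0)\le f(y)\le f_r$, contrary to \eqref{bad}. Therefore $T\le2.5\Phi_k$. This yields $s_k\le2T+\ell_k\le6\Phi_k$, and also $\ell_k\le\Phi_k$.

(ii) We first show that
\begin{equation}\label{phi}
\Phi_{k+1}\le\Phi_k/\gamma .
\end{equation}
This is clear if $\Phi_k\ge1/12$. Otherwise $s_k\le1/2$ by (i). Write $x_{k+1}=x_k+s_kd_k+\xi$ with $\|\xi\|\le\theta s_k$. Then $(1-s_k)d_k=d_{k+1}+c_k-c_{k+1}+\xi$. With $\sigma:=(s^\circ-s_k)/(1-s_k)$, we have $|\sigma|\le14\Phi_k$ and
\[
y=x_{k+1}+\sigma d_{k+1}+\bigl[\sigma(c_k-c_{k+1}+\xi)+\xi^\circ-\xi\bigr].
\]
By \eqref{centers} and $\gamma\le1/100$,
\[
\Phi_{k+1}\le14\Phi_k\left(1+\frac1{20\gamma}+\frac12\right)+\Phi_k+6\Phi_k=\left(28+\frac{0.7}\gamma\right)\Phi_k\le\frac{\Phi_k}\gamma .
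\]
This proves \eqref{phi}. Furthermore, $\gamma^{-5}t_{k+1}$ equals $t_k\le W_k$ after a null step and $\ell_k\le\Phi_k$ after a serious step. Assertion (ii) follows.

(iii) The point $z_k$ shows that $\Phi_k\le2t_k$. By \eqref{phi} and $\gamma^{-5}t_{k+1}=t_k$, we get $W_{k+1}\le2t_k/\gamma\le2\gamma^4W_k\le\gamma^3W_k$.
\end{proof}

Most iterations are favourable, and each of them reduces $W_k$ by more than any other iteration can increase it. We show that this traps the algorithm in one of the cones $C(y_i)$.

\begin{proof}[Proof of Theorem \ref{thm-main}{\rm(ii)}]
Let $A_j$ be the number of favourable iterations minus the number of other iterations among the first $j$, with $A_0:=0$. Let $k-1$ be the last index in $\{0,\dots,N\}$ at which $A_j$ is minimal. By Lemma \ref{lem-count}, $A_N=N-2U>0$, so $k\le N$. Iteration $k$ is favourable, and
\begin{equation}\label{ballot}
A_j\ge A_k\quad\text{for } k\le j\le N .
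\end{equation}
The number of favourable iterations among $k,\dots,N$ is at least
\begin{equation}\label{many}
A_N-A_{k-1}\ge N-2U>N/3 .
\end{equation}

Let $i$ be the last serious step before $k$, or $i:=0$ if there is none. Then
\[
x_k=x_{i+1},\qquad t_k=\gamma^{5(k-i)}\ell_i\le\gamma^{k-i+4}\ell_i .
\]
Let $k<j\le N$. By \eqref{ballot}, at least half of the iterations $k+1,\dots,j-1$ are favourable. Lemma \ref{lem-scale} therefore gives
\[
W_j\le\gamma^{j-k-1}W_{k+1}\le2\gamma^{j-k-2}t_k\le2\gamma^{j-i+2}\ell_i .
\]
Since $s_j\le6W_j$, $2t_j\le W_j$ and $s_k=0$, we conclude that
\begin{equation}\label{small}
\max\{s_j,2t_j\}\le\gamma^{j-i+1}\ell_i\quad\text{for } k\le j\le N .
\end{equation}

Let $z$ be either $x_{N+1}$ or the point $z_m$ of a null step $m\ge k$. It is obtained from $x_{i+1}$ by successive moves $x\mapsto(1-s)x+sc_j'$, at most one for each $j\ge k$, with $0\le s\le\max\{s_j,2t_j\}$. Hence $z$ is a convex combination of $x_{i+1}$ and the points $c_j'$, in which the weight of $c_j'$ is at most the bound in \eqref{small}. Moreover,
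\[
\|c_j'-c_i\|\le\theta+(j-i)\frac r{20}\le(j-i)r .
\]
Thus $z=(1-s)x_{i+1}+sc_i+\xi$, where
\[
0\le s\le\ell_i\sum_{l\ge1}\gamma^{l+1}\le\frac{\ell_i}{10},\qquad\|\xi\|\le\theta\ell_i\sum_{l\ge1}l\gamma^{l}\le\frac{\theta\ell_i}{10}.
\]
By \eqref{cover}, $z\in C(y_i)$. In view of \eqref{many}, the point $y_i$ passes the test in the output rule.

Consequently $\hat x$ is a queried point, not necessarily $y_i$, whose cone contains $z_m$ for at least $N/3$ null steps $m$. By Lemma \ref{lem-count}, one of these steps is favourable, and for it $f(\hat x)\le f(z_m)\le f_r$.
\end{proof}

\begin{remark}
{\rm
(i) With exact normals, a compact convex set $X$ without interior is handled inside its affine hull. If $g(x)$ vanishes on the parallel subspace, then $x$ is optimal. Otherwise its normalized restriction is a unit quasi-subgradient of the restricted function.

(ii) Theorem \ref{thm-main} counts queries, and the query points are computed in exact arithmetic. The scales $t_k$ can be exponentially small in $N$. We do not know whether this, or the factor $\log(R/\rho)$ for elongated sets, can be avoided. The numerical constants have not been optimized.
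}
\end{remark}

\section{Applications to subgradient methods}
In the upper bounds of this section, $f$ is continuous and quasi-convex and satisfies the H\"older condition of order $p$ with modulus $L$. The norm is Euclidean except in Section 4.2.

\subsection{Subgradient method}
Take as base method the iteration of Algorithm \ref{SGM},
\[
u_1:=\bar x,\qquad u_{k+1}:=\mathbb P_X(u_k-vh_k),\qquad v:=\frac r{20},\qquad N:=\left\lceil\frac{400R^2}{r^2}\right\rceil .
\]
Condition (H2) is clear. Summing $\|u_{k+1}-u\|^2\le\|u_k-u\|^2-2v\ip{h_k}{u_k-u}+v^2$ gives
\[
\sum_{k=1}^N\ip{h_k}{u_k-u}\le\frac{R^2}{2v}+\frac{Nv}2\le\frac{Nr}{20},
\]
which is (H1). This yields the upper bounds in the next theorem. The lower bound is an instance of the classical resisting-oracle argument \cite{NY}, and we include it for comparison.

\begin{theorem}\label{thm-sgm}
\begin{enumerate}[{\rm(i)}]
\item Suppose that \eqref{round} holds and $0<\delta\le LR^p$. Algorithm \ref{ALG} with $r:=(\delta/L)^{1/p}$ returns $\hat x\in X$ with $f(\hat x)\le f^*+\delta$ after at most
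\[
12\left\lceil400R^2\left(\frac L\delta\right)^{2/p}\right\rceil\log_2\frac{100R}\rho
\]
queries.
\item Suppose that $X=\B(\bar x,R)$, or that $X=\R^n$ and $X^*$ meets $\B(\bar x,R)$. For each $K\ge1$ there is a deterministic method, depending only on $\bar x$, $R$ and $K$, that uses at most $K$ unit quasi-subgradients and returns $\hat x\in X$ with
\[
f(\hat x)-f^*\le L\left(\frac{180R}{\sqrt K}\right)^p .
\]
The bound persists if each unit vector returned has an error of at most $0.09/\sqrt K$.
\item In the setting of {\rm(ii)}, let $n\ge K+1$. For every deterministic method that makes $K$ queries, each returning both the value and a unit quasi-subgradient, there are an admissible $f$ and valid answers such that $f(\hat x)-f^*\ge L(R/\sqrt{K+1})^p$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) This is Theorem \ref{thm-main} together with $f_r\le f^*+Lr^p$.

(ii) We work on $\B(\bar x,R)$, so that $\rho=R$. The minima on this ball belong to $X^*$, and hence $f_r\le f^*+Lr^p$. If $K<180^2$, return $\bar x$. Otherwise take $r:=180R/\sqrt K$. Then $\zeta=0.09/\sqrt K$. Since $12\log_2100<80$, the number of queries is at most $80\cdot401R^2/r^2\le K$.

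(iii) Let $\bar x=0$ and $r:=R/\sqrt{K+1}$, and let $e_1,\dots,e_{K+1}$ be orthonormal. Regard the output as query number $K+1$. At the $k$-th query $y_k$, choose $\sigma_k\in\{-1,1\}$ with $\sigma_k\ip{e_k}{y_k}\ge0$, and answer with the value $Lr^p$ and the vector $\sigma_ke_k$. Put $x^*:=-r\sum_{k=1}^{K+1}\sigma_ke_k$ and $f(x):=L\min\{\|x-x^*\|,r\}^p$. Then $\|x^*\|=R$ and $\ip{\sigma_ke_k}{y_k-x^*}\ge r$. Hence all answers are valid, and $f(\hat x)=Lr^p$.
\end{proof}

Running the method of (ii) with the budgets $1,2,4,\dots$ and exact normals removes the need to fix $K$. After any number $k$ of queries, the latest output has error at most $L(360R/\sqrt k)^p$.

The next theorem shows that the queries of Algorithm \ref{SGM} do not contain enough information. It covers the last iterate, all weighted averages, and all deterministic selection rules based on the observed normals.

\begin{theorem}\label{thm-fail}
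Let $K\ge2$, $n=K+2$, $X=\R^n$, $u_1=0$ and $p>0$. Let $v_1,\dots,v_K$ be any positive stepsizes, and let $\Psi:\mathbf S^K\to\R^n$ be any map. There is a continuous quasi-convex $f$, with a unique minimum $x^*\in\B(0,1)$ and satisfying the H\"older condition of order $p$ with modulus $1$, and there is a run of Algorithm \ref{SGM} on $f$, such that
\[
f(\Psi(g_1,\dots,g_K))-f^*=8^{-p}.
\]
\end{theorem}
\begin{proof}
We construct a nonnegative $f$ with $f^*=0$ for $p=1$. The function $f^p$ then serves for general $p$.

Choose $\nu\in(0,1/4]$ with $\nu v_{k+1}<v_k$ for all $k<K$. The $K\times K$ tridiagonal matrix with diagonal entries $1$ and neighbouring entries $-\nu$ has all eigenvalues at least $1/2$. Let $g_1,\dots,g_K$ be vectors with this Gram matrix. Put $u_k:=-\sum_{i<k}v_ig_i$ and $\hat x:=\Psi(g_1,\dots,g_K)$. For $j,k\le K$, the number $\ip{g_k}{u_k-u_j}$ equals $\nu v_{k-1}$ if $j<k$, and it is at least $v_k-\nu v_{k+1}$ if $j>k$. Hence there is $m\in(0,1/8)$ with $Km^2\le1/16$ such that
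\begin{equation}\label{incomp}
\ip{g_k}{u_k-u_j}\ge m\quad(j\ne k),\qquad\ip{g_k}{u_k}\ge0 .
\end{equation}

The points $u_1,\dots,u_K$ are the vertices of a simplex, and the facets of a simplex have no common point. Thus there are an index $k$ and an affine function $\psi$ with $\psi(\hat x)=1$ and $\psi(u_j)\le0$ for all $j\ne k$. Let $y$ be the vector in the span of $g_1,\dots,g_K$ with $\ip{g_k}y=-1/4$ and $\ip{g_j}y=-m$ for $j\ne k$. Then $\|y\|^2\le2(1/16+Km^2)\le1/4$. Let $e$ be a unit vector orthogonal to $g_1,\dots,g_K$ and $\hat x$, and put $x^*:=y+e/2\in\B(0,1)$.

Choose $\mu\in(0,1]$ with $\mu\|u_j-x^*\|\le m$ for all $j\le K$, and define
\begin{align*}
\varphi_1(x)&:=\max\Bigl\{\mu\|x-x^*\|,\ \max_{j\ne k}\bigl(m+\ip{g_j}{x-u_j}\bigr)\Bigr\},\\
\varphi_2(x)&:=\psi(x)-M\ip ex,\qquad\varphi_3(x):=\frac18\left(1+\frac{\ip{g_k}{x-u_k}}m\right).
\end{align*}
Here $M$ is so large that $\varphi_2\le0$ on $\B(x^*,1/8)$, which is possible because $\ip ex\ge3/8$ there. The function
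\[
f:=\min\bigl\{1/8,\ \max\{\varphi_1,\varphi_2,\varphi_3\}\bigr\}
\]
is a truncated convex function, so it is continuous and quasi-convex. By \eqref{incomp}, $\varphi_1(x^*)=0$ and $\varphi_3\le0$ on $\B(x^*,1/8)$. Since $\varphi_1$ is $1$-Lipschitz, we have $0\le f(x)\le\|x-x^*\|$ for all $x$, and $f$ vanishes only at $x^*$.

For $j\neq k$, \eqref{incomp} gives $\varphi_1(u_j)=m$ and $\varphi_3(u_j)\le0$, while $\varphi_2(u_j)=\psi(u_j)\le0$. Thus $f(u_j)=m$, and $f(x)<m$ implies $\ip{g_j}{x-u_j}<0$. Likewise $f(u_k)=1/8$, and $f(x)<1/8$ implies $\ip{g_k}{x-u_k}<0$. Hence $g_j\in\partial^*f(u_j)\cap\mathbf S$ for all $j\le K$. Finally, $\varphi_2(\hat x)=1$, so $f(\hat x)=1/8$.
\end{proof}

Under weak sharp minima, restarting Algorithm \ref{ALG} improves the rate.

\begin{theorem}\label{thm-wsm}
Suppose that \eqref{round} holds and that $X^*$ is a set of weak sharp minima of order $q\ge p$ with modulus $\eta$. Let $p,q,L,\eta$ be known, let $0<\delta<\eta(2R)^q$, and put $J:=\lceil q^{-1}\log_2(\eta(2R)^q/\delta)\rceil$. A point $\hat x\in X$ with $f(\hat x)\le f^*+\delta$ can be found deterministically from $\mathcal O(Q\log(2R/\rho))$ exact unit quasi-subgradients, where
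\[
Q:=\begin{cases}\bigl(1+(L/\eta)^{2/p}\bigr)J&\text{if } q=p,\\[1mm]
J+L^{2/p}\,\eta^{-2/q}\,\delta^{-\frac{2(q-p)}{pq}}&\text{if } q>p.\end{cases}
\]
The implied constant depends only on $p$ and $q$.
\end{theorem}
\begin{proof}
Put $R_j:=2^{1-j}R$, $\delta_j:=\eta R_j^q$ and $\hat x_0:=\bar x$. Suppose that $\hat x_{j-1}\in X$ and $\dist(\hat x_{j-1},X^*)\le R_{j-1}$. The set $X_j:=X\cap\B(\hat x_{j-1},R_{j-1})$ meets $X^*$. It contains $(1-s)\hat x_{j-1}+sX$ for $s:=R_{j-1}/(2R)$, and hence a ball of radius $s\rho$. It lies within distance $2R_{j-1}$ of the center of that ball. The ratio of these two radii is $4R/\rho$.

Run Algorithm \ref{ALG} on $X_j$ with $r:=\min\{R_j,(\delta_j/L)^{1/p}\}$. Its output $\hat x_j$ satisfies $f(\hat x_j)\le f^*+\delta_j$, and so $\dist(\hat x_j,X^*)\le R_j$. The number of queries is $\mathcal O(\log(2R/\rho))$ times
\[
1+R_j^2\left(\frac L{\delta_j}\right)^{2/p}=1+L^{2/p}\,\eta^{-2/q}\,\delta_j^{-\frac{2(q-p)}{pq}} .
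\]
Sum over $j=1,\dots,J$ and use $2^{-q}\delta<\delta_J\le\delta$.
\end{proof}

\begin{remark}
{\rm After $k$ queries, Theorem \ref{thm-wsm} gives linear convergence if $q=p$. If $q>p$, it gives $\dist^2(\hat x,X^*)=\mathcal O(k^{-p/(q-p)})$ and $f(\hat x)-f^*=\mathcal O(k^{-pq/(2(q-p))})$. The distance rates agree with those of the dynamic stepsize rule in \cite[Theorem 4.3]{HLY}. That rule needs $f^*$ and the value at every iterate, whereas the restarts need $q$ and $\eta$.}
\end{remark}

\subsection{Mirror subgradient method}
Let the norm be arbitrary. Let $\omega$ be continuously differentiable and $1$-strongly convex on $X$, and put $\Omega:=\max_X\omega-\min_X\omega$. Mirror descent starts at the minimum $u_1$ of $\omega$ on $X$ and sets
\[
u_{k+1}:=\arg\min_{u\in X}\{\ip{vh_k-\nabla\omega(u_k)}u+\omega(u)\}.
\]
For arbitrary $h_k\in\mathbf S$ and $u\in X$, it satisfies $\|u_{k+1}-u_k\|\le v$ and $\sum_{k=1}^N\ip{h_k}{u_k-u}\le\Omega/v+Nv/2$; see \cite{Beck,NY}. Thus (H1) and (H2) hold with $v:=r/20$ and $N:=\lceil800\Omega/r^2\rceil$, and Theorem \ref{thm-main} gives the following result.

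\begin{theorem}
Suppose that \eqref{round} holds and $0<\delta\le LR^p$. With this base method and $r:=(\delta/L)^{1/p}$, Algorithm \ref{ALG} returns $\hat x\in X$ with $f(\hat x)\le f^*+\delta$ after at most $12\lceil800\Omega(L/\delta)^{2/p}\rceil\log_2(100R/\rho)$ queries.
\end{theorem}

When $X$ is a ball of the chosen norm, this is the best-iterate complexity of mirror descent up to an absolute constant. For the $\ell_1$ ball of radius $R$, it is $\mathcal O(R^2(L/\delta)^{2/p}\log(2n))$.

\subsection{Inexact subgradient method}
Two kinds of inexactness were studied in \cite{HuYangSim}: an additive error in the normal, and the use of $\partial^*_\epsilon f$ in place of $\partial^*f$. Theorem \ref{thm-main} allows the first. The second only adds $\epsilon$ to the best-iterate bound \cite[Section 4.2]{HLY}, but without function values it prevents any guarantee of this type, however small $\epsilon$ is.

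\begin{theorem}\label{thm-inexact}
Let $n=1$, $X=[-1,1]$, $\epsilon>0$ and $K\ge1$. Consider any deterministic method that uses at most $K$ unit $\epsilon$-quasi-subgradients and no other information on $f$. There are a continuous quasi-convex $f$, satisfying the H\"older condition with $p=L=1$, and valid answers such that $f(\hat x)-f^*=1/2$.
\end{theorem}
\begin{proof}
Each answer is $\pm1$, so the method has finitely many possible outputs. Choose $s\in(-1/2,1/2)$ different from all of them. Answer $1$ at points $x\ge s$ and $-1$ at points $x<s$, and let $\hat x$ be the resulting output. Put $\sigma:={\rm sign}(\hat x-s)$, $x^*:=s-\sigma/2\in X$ and
\[
f(x):=\min\left\{\frac12,\ \max\left\{\min\{|x-x^*|,\epsilon\},\ \frac{x-s}{\hat x-s}\right\}\right\}.
\]
This function is continuous and quasi-convex, $0\le f(x)\le|x-x^*|$, and $f(\hat x)=1/2$. Its unique minimum is $x^*$. If $\sigma(x-s)\le0$, then $f(x)\le\epsilon$, so every vector belongs to $\partial^*_\epsilon f(x)$. If $\sigma(x-s)>0$, the answer was $\sigma$. It belongs to $\partial^*f(x)\subseteq\partial_\epsilon^*f(x)$, because $f$ does not decrease from $x$ in the direction $\sigma$.
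\end{proof}

\end{document}
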